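# Common Query Points: Decentralized Learning on Heterogeneous Data without Local Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence rates for gossip-based training assume that every client's loss has a Lipschitz gradient. On heterogeneous data the local losses can be arbitrarily less smooth than their average, and these rates then become vacuous. We show that the assumption can be removed. We modify quasi-global momentum so that almost all nodes evaluate their gradients at exactly the same point, even though gossip reaches only approximate consensus.

If only the average loss is $L$-smooth, the method reaches squared gradient norm $\epsilon$ in $\tilde O\big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta}{\rho\epsilon}\big)$ iterations on random directed networks, for any fixed momentum parameters. The price of the weaker assumption is a factor $\log\min\{n,d\}$ in the second term, for $n$ nodes in dimension $d$. We prove that, in high dimension, every randomized algorithm pays this factor, even with exact gradients and local gradients that differ by only $O(\sqrt\epsilon)$.

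## 1 Introduction

In decentralized learning, $n$ nodes minimize the average $f$ of their local losses $f_i$ by exchanging messages with neighbors. Lin et al. (2021) proposed quasi-global momentum (QG-DSGDm) for the case where these losses differ strongly. Suppose that $f$ is $L$-smooth and every $f_i$ is $\kappa L$-smooth. For momentum parameters $\beta,\mu$ with $\frac{\beta}{1-\beta}\le\frac\rho{21}$, their main theorem gives the iteration bound

$$
O\left(\kappa L\Delta\left[\frac{\sigma^2}{n\epsilon^2}+\frac{\tilde\zeta}{\rho\epsilon^{3/2}}+\frac1\epsilon\Big(\frac1\rho+\frac1{(1-\mu)(1-\beta)^2}\Big)\right]\right). \tag{1}
$$

Here $\Delta$ is the initial gap, $\rho$ the mixing rate, $\sigma^2$ the gradient noise, $\zeta^2$ the heterogeneity, and $\tilde\zeta^2\ge\zeta^2+\sigma^2$.

The ratio $\kappa$ is a second form of heterogeneity, and $\zeta$ does not control it. If each client's loss depends on its own coordinate, $\kappa$ can equal $n$. The two losses $f(x)\pm\zeta\sin(\lambda x)/\lambda$ have heterogeneity $\zeta$, while $\kappa\to\infty$ as $\lambda\to\infty$. Later work improved (1) considerably, but the bounds we know of for gossip methods in this setting all diverge with $\kappa$. Gossip leaves the nodes at slightly different points $x_i$, and without local smoothness $\frac1n\sum_i\nabla f_i(x_i)$ need not be close to a gradient of $f$.

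Our contributions are the following.

- We **remove local smoothness** from the theorem of Lin et al. We also remove its $\epsilon^{-3/2}$ term and its restriction on $\beta$ (Theorem 3.1). The method is a modification of QG-DSGDm that communicates only through gossip.
- We prove the **lower bound** $\Omega\big(\frac{L\Delta}{\rho\epsilon}\log\min\{n,d,\kappa\}\big)$ for all randomized algorithms in high dimension. It holds already for $\sigma=0$ and $\zeta^2=O(\epsilon)$ (Theorem 4.1).
- We deduce that, over a wide range of $\zeta$, the dimension-free **optimal complexity** without local smoothness is $\Theta\big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta\log n}{\rho\epsilon}\big)$ (Corollary 4.2).

## 2 Related Work

**Decentralized non-convex optimization.** DeTAG (Lu & De Sa, 2021) and MG-DSGD (Yuan et al., 2022) combine gradient accumulation with repeated gossip. On fixed networks they need $\tilde O\big(\kappa L\Delta(\frac{\sigma^2}{n\epsilon^2}+\frac1{\sqrt\rho\epsilon})\big)$ iterations. Huang & Yuan (2022) obtain the analogue with $1/\rho$ on time-varying networks. These rates are optimal up to logarithms when $\kappa=1$. The accelerated momentum method of Huang, Pu & Nedić (2024) also assumes smooth local losses.

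**Global versus local smoothness.** The closest upper bounds are those of Ye et al. (2023) for strongly convex problems and Luo et al. (2022, revised version) for non-convex finite sums. They use gradient tracking with repeated gossip to obtain rates in terms of global constants, with a logarithmic dependence on the local ones. They therefore still require $\kappa<\infty$.

On a known fixed graph one can aggregate exactly along spanning trees, and then only $f$ needs to be smooth (Tyurin & Richtárik, 2024). This is unavailable when nodes can only apply unknown random mixing matrices. Work on non-smooth losses, such as Wan et al. (2026), assumes Lipschitz losses and targets Goldstein stationarity.

**Lower bounds.** We use the chain functions, random rotations and soft projection of Carmon et al. (2020), and a variant of the smooth progress indicator of Arjevani et al. (2023). Yarmoshik & Klimenko (2026) use expanders to obtain an extra logarithmic factor for strongly convex problems with non-uniform local conditioning. Our construction produces a logarithm while every local gradient stays within $O(\sqrt\epsilon)$ of the global one. It is inspired by fingerprinting arguments in privacy (Bun, Ullman & Vadhan, 2014).

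## 3 Method

### 3.1 Notation and Setting

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, starting from a common point $x^0$. For a matrix $Z=[z_1,\dots,z_n]$, let $\bar z$ be its mean column and let $\bar Z=\bar z\mathbf 1^\top$. In one **iteration**, each node draws at most one stochastic gradient, and the network performs one gossip step $Z\mapsto ZW$. We write $\mathrm{Mix}(Z)$ for the result of $K$ consecutive gossip steps.

### 3.2 QG-CQ Algorithm

The differences $\nabla f_i-\nabla f$ sum to zero at any single point, however irregular they are. It is therefore enough that most nodes query one *common* point near their models. We give two ways to arrange this, Grid and Anchor. A third mode, Track, is the known combination of tracking and repeated gossip. We include it to cover small $\kappa$.

**Algorithm 1 (QG-CQ: quasi-global momentum with common queries).** Set $X^0=x^0\mathbf 1^\top$ and $M^0=0$. For stages $t=0,\dots,S-1$:

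1. Choose the query points $Q^t=[q_1^t,\dots,q_n^t]$.
   - **Grid.** Draw a fresh $\xi$ uniformly from $[0,h)^d$, using a seed shared by all nodes. Set $q_i^t=\xi+h\lfloor(x_i^t-\xi)/h\rfloor$, coordinatewise.
   - **Anchor.** Node 1 starts with $(x_1^t,1)\in\mathbb R^{d+1}$ and all other nodes start with $0$. After Mix, node $i$ holds $c_i\cdot(x_1^t,1)$ for a scalar $c_i$. If $c_i\ne0$, it recovers $q_i^t=x_1^t$ by division. Otherwise it sets $q_i^t=x_i^t$.
   - **Track.** Set $q_i^t=x_i^t$.
2. Let $g_i^t$ be the mean of $K$ stochastic gradients of $f_i$ at $q_i^t$.
3. Set $Y^t=G^t$. In Track mode with $t\ge1$, set instead $Y^t=\mathrm{Mix}(Y^{t-1})+G^t-G^{t-1}$.
4. Update

$$
X^{t+1}=\mathrm{Mix}\big(X^t-\eta(\beta M^t+Y^t)\big),\qquad M^{t+1}=\mu M^t+(1-\mu)\frac{X^t-X^{t+1}}\eta. \tag{2}
$$

A stage takes at most $3K$ iterations, and a message has at most $d+1$ entries. Grid needs no distinguished node. Anchor needs no shared seed.

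### 3.3 Convergence Analysis

The proofs for this section are in Appendix A.

**Assumption 1.**

- Each $f_i$ is differentiable. The average $f$ is $L$-smooth, and $f(x^0)-\inf f\le\Delta$.
- Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$. For all $x$, we have $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$.
- The mixing matrices are doubly stochastic, and are independent of each other and of all other randomness. For some $\rho\in(0,1)$, each satisfies $\mathbb E\|ZW-\bar Z\|_F^2\le(1-\rho)\|Z-\bar Z\|_F^2$ for all $Z$.

This is the assumption of Lin et al., with smoothness required of $f$ alone. Let $\kappa\in[1,\infty]$ be such that every $f_i$ is $\kappa L$-smooth, where $\kappa=\infty$ imposes no condition. Define

$$
\hat\zeta^2=\frac1n\sum_i\sup_x\|\nabla f_i(x)-\nabla f(x)\|^2 .
$$

Assumption 1 implies $\hat\zeta^2\le n\zeta^2$.

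**Theorem 3.1 (Convergence of QG-CQ for non-convex functions).** *Let Assumption 1 hold, let $0<\epsilon\le L\Delta$, and let $\beta,\mu\in[0,1)$ be arbitrary. Put $\tau=1+\frac{\beta}{(1-\beta)(1-\mu)}$. With the parameters (4), Algorithm 1 satisfies*

$$
\frac1S\sum_{t<S}\mathbb E\|\nabla f(\bar x^t)\|^2\le\epsilon\qquad\text{and}\qquad\frac1{nS}\sum_{t<S}\sum_{i}\mathbb E\|\nabla f(x_i^t)\|^2\le\epsilon .
$$

*Its total number of iterations is*

$$
T=O\left(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{\tau L\Delta}{\rho\epsilon}\log\Big(2+\frac{\rho\sigma^2}{\epsilon}+\Gamma\Big)\right),\qquad
\Gamma=\begin{cases}d+\hat\zeta^2/\epsilon&\text{(Grid)},\\ n+\zeta^2/\epsilon&\text{(Anchor)},\\ \kappa+\zeta^2/(L\Delta)&\text{(Track, }\kappa<\infty).\end{cases} \tag{3}
$$

*If $W$ is fixed and symmetric and Mix uses Chebyshev acceleration, the same holds with $\sqrt\rho$ in place of $\rho$.*

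**Remark 3.2.** The Grid and Anchor bounds do not involve $\kappa$, so they hold where (1) is infinite. The leading term is that of centralized mini-batch SGD on $f$, for every choice of momentum. For finite $\kappa$ and fixed $\beta,\mu$, this term is $\kappa$ times smaller than in (1). Moreover, (1) multiplies $\frac{L\Delta}{\rho\epsilon}$ by $\kappa(1+\tilde\zeta/\sqrt\epsilon)$. The best of the three modes multiplies it by only $O\big(\log(1+\kappa(1+\tilde\zeta/\sqrt\epsilon))\big)$.

### 3.4 Connection with Other Methods

**Connection with QG-DSGDm and DeTAG.** For $K=1$, $Q^t=X^t$ and $Y^t=G^t$, update (2) is QG-DSGDm. The use of $K$ samples and $K$ gossip steps per update follows Lu & De Sa (2021). Chebyshev acceleration follows Scaman et al. (2017).

**Connection with shared rounding and push-sum.** Rounding to a randomly shifted grid is a standard way to make an estimate reproducible (Impagliazzo et al., 2022). Moniqua (Lu & De Sa, 2020) uses shared rounding to compress messages. The division in Anchor is that of push-sum (Kempe, Dobra & Gehrke, 2003). We apply these devices to the query points, so that the irregular parts of the local gradients cancel.

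## 4 Understanding the Cost of Local Non-Smoothness

### 4.1 The Logarithm Is Unavoidable

We now allow arbitrary randomized algorithms. In each iteration, every node may query the exact value and gradient of its loss at one point. Node $i$ may then send its entire memory to every node $j$ with $w_{ij}>0$. The nodes may share randomness and know all mixing matrices in advance. The output $\hat x$ may depend on the final memories of all nodes.

**Theorem 4.1 (Lower bound for nearly homogeneous gradients).** *There are universal constants $c,C>0$ such that the following holds. Let $\epsilon\le cL\Delta$, $\rho\le c$, $\kappa\in[C,\infty]$, and $d\ge C(L\Delta/\epsilon)^8\log^2(n/\rho)$.*

*(a) Let $n\ge C$. There is an i.i.d. sequence of mixing matrices with parameter $\rho$ that has the following property. For every algorithm that uses*

$$
T\le c\,\frac{L\Delta}{\rho\epsilon}\log\min\{n,d,\kappa\}
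$$

*iterations, there are $\kappa L$-smooth losses for which $\mathbb E\|\nabla f(\hat x)\|^2>\epsilon$. These losses satisfy Assumption 1 with $\sigma=0$, and $\|\nabla f_i(x)-\nabla f(x)\|^2\le C\epsilon$ for all $i$ and $x$.*

*(b) Let $n\sqrt\rho\ge C$. The same holds with a fixed symmetric mixing matrix, for $T\le c\frac{L\Delta}{\sqrt\rho\,\epsilon}\log\min\{n\sqrt\rho,d,\kappa\}$.*

In particular, no algorithm satisfies (1) with the factor $\kappa$ simply deleted. On these instances such a bound would read $O(L\Delta/(\rho\epsilon))$.

The proof is in Appendix B. Its idea is that each node sees the next descent direction plus a private perturbation. A query assembled from nearby nodes carries their perturbations, so its location shows which neighborhood produced it. The local loss recognizes such queries and hides the following direction. At any given point only a small fraction of the nodes hide anything, and so the average stays smooth.

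### 4.2 Optimal Complexity

**Corollary 4.2.** *Let $\epsilon\le cL\Delta$, $\rho\le c$ and $n\ge C$.*

*(i) Suppose $C\epsilon\le\zeta^2\le n^{10}(\epsilon+\rho\sigma^2)$. Over all problems satisfying Assumption 1, in all dimensions, the optimal worst-case number of iterations is*

$$
\Theta\Big(\frac{L\Delta\sigma^2}{n\epsilon^2}+\frac{L\Delta}{\rho\epsilon}\log n\Big).
$$

*(ii) Let $d,\kappa$ be as in Theorem 4.1 and let $\sigma=0$. Prescribe a bound on $\hat\zeta^2$ between $C\epsilon$ and $\min\{n,d,\kappa\}^{10}\epsilon$, and take $\zeta^2$ equal to this bound. Then the optimal number of iterations is $\Theta\big(\frac{L\Delta}{\rho\epsilon}\log\min\{n,d,\kappa\}\big)$.*

*Algorithm 1 attains both rates for any fixed $\beta,\mu$.*

The exponent 10 can be replaced by any constant.

## Conclusion

Smoothness of the average loss is enough for gossip-based learning. In the regimes of Corollary 4.2, the lack of local smoothness costs exactly one logarithmic factor in the network term. We do not claim that the logarithm in (3) is sharp outside these regimes, for example in low dimension. Our guarantees concern Algorithm 1 rather than unmodified QG-DSGDm. They use known bounds on the problem constants and, in Anchor mode, exact arithmetic.

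## A Convergence Rate Proofs

**Parameters.** Put $\alpha=(1-\beta)(1-\mu)$ and $\delta=\sqrt\epsilon/4$. Let $(\omega,z)$ be $(d,\hat\zeta)$ for Grid, $(n,\hat\zeta)$ for Anchor, and $(\kappa^2,\zeta/\sqrt S)$ for Track. Choose

$$
\begin{gathered}
S=\Big\lceil\frac{16\tau L\Delta}{\delta^2}\Big\rceil,\qquad \eta=\frac{1-\beta}{4\tau L},\qquad h=\frac{\delta}{4L\sqrt d},\\
V=\delta+\sqrt\rho\,\sigma+z,\qquad \theta=\frac{\delta^3}{64\,\omega V^3},\qquad K=\Big\lceil\frac{\sigma^2}{n\tau\delta^2}+\frac2\rho\log\frac1\theta\Big\rceil .
\end{gathered} \tag{4}
$$

Then $\omega\theta\le1/64$ and $\omega\theta V\le\delta/64$. Mix is linear and preserves means. By Assumption 1 and the choice of $K$,

$$
\mathbb E\|\mathrm{Mix}(Z)-\bar Z\|_F^2\le\theta^2\|Z-\bar Z\|_F^2,\qquad \frac{\sigma^2}K\le\rho\sigma^2,\qquad \frac{\sigma^2}{nK}\le\tau\delta^2. \tag{5}
$$

**Averaged norms.** For sequences of random vectors $a^t$ and random matrices $Z^t$, define

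$$
[a]^2=\frac1S\sum_{t<S}\mathbb E\|a^t\|^2,\qquad [Z]^2=\frac1{nS}\sum_{t<S}\mathbb E\|Z^t\|_F^2,\qquad [Z]_\circ=[Z-\bar Z].
$$

These are seminorms. They do not increase when a sequence is delayed by one stage and padded with zero. Also $[Z]_\circ\le[Z-a\mathbf 1^\top]$ for every vector sequence $a$. All quantities below are finite, because $\|\nabla f_i\|\le\|\nabla f\|+\sqrt n\zeta$ grows at most linearly.

**Average iterates and virtual sequence.** Define

$$
u^t=\frac1n\sum_i\nabla f_i(q_i^t),\qquad e^t=u^t-\nabla f(\bar x^t),\qquad v^t=(1-\beta)\bar m^t,\qquad \tilde\eta=\frac{\eta}{1-\beta}=\frac1{4\tau L}.
$$

Given the past and $Q^t$, the noise $\bar g^t-u^t$ has mean zero and variance at most $\tau\delta^2$. In every mode $\bar y^t=\bar g^t$, so averaging (2) gives

$$
\bar x^{t+1}=\bar x^t-\tilde\eta\big(\beta v^t+(1-\beta)\bar g^t\big),\qquad v^{t+1}=(1-\alpha)v^t+\alpha\bar g^t. \tag{6}
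$$

As in Lin et al., we use a virtual sequence. The points $\tilde x^t=\bar x^t-\tilde\eta\frac\beta\alpha v^t$ satisfy $\tilde x^0=x^0$ and $\tilde x^{t+1}=\tilde x^t-\tilde\eta\bar g^t$.

**Lemma A.1 (Progress of the virtual sequence).** $[u]^2\le2\delta^2+4[e]^2$.

*Proof.* Let $\gamma=L\tilde\eta\beta/\alpha$. Then $\gamma\le1/4$ and $\gamma^2\alpha\le1/(16\tau)$. By smoothness of $f$,

$$
\langle\nabla f(\tilde x^t),u^t\rangle\ge\tfrac12\|u^t\|^2-\tfrac12\|\nabla f(\tilde x^t)-u^t\|^2\ge\tfrac12\|u^t\|^2-\|e^t\|^2-\gamma^2\|v^t\|^2 .
$$

Summing the quadratic upper bound for $f$ along $\tilde x^t$ gives

$$
\tfrac12[u]^2\le\frac{\Delta}{\tilde\eta S}+[e]^2+\gamma^2[v]^2+\frac1{8\tau}\big([u]^2+\tau\delta^2\big).
$$

By (6), $v$ is an exponential average of $u$ plus an exponential average of orthogonal noise terms. Hence $[v]\le[u]+\sqrt{\alpha\tau}\,\delta$, which gives $\gamma^2[v]^2\le([u]^2+\delta^2)/8$. The last term of the display is also at most $([u]^2+\delta^2)/8$. Finally $\Delta/(\tilde\eta S)\le\delta^2/4$. Rearranging proves the claim. ∎

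**Lemma A.2 (Consensus error).** *The quantity $A:=L[X]_\circ$ satisfies $A\le\frac\theta2[Y]_\circ$.*

*Proof.* The momentum update gives $\eta[M]_\circ\le\mu\eta[M]_\circ+2(1-\mu)[X]_\circ$, so $\eta[M]_\circ\le2[X]_\circ$. Since $X^0=\bar X^0$, (2) and (5) give $[X]_\circ\le\theta(3[X]_\circ+\eta[Y]_\circ)$. Now use $\theta\le1/6$ and $\eta L\le1/4$. ∎

**Lemma A.3 (Gradient bias).** *In every mode, $[e]\le\delta$ and $A\le\delta/2$.*

*Proof.* Consider Grid and Anchor first. Define a reference point $q^t$. In Grid it is the rounding of $\bar x^t$ with the same shift $\xi$. In Anchor it is $x_1^t$. Put

$$
R=L[Q-\bar X],\qquad \phi=\frac1{nS}\sum_{t,i}\Pr(q_i^t\ne q^t),\qquad \psi_i=f_i-f.
$$

Since $\sum_i\nabla\psi_i(q^t)=0$,

$$
e^t=\frac1n\sum_i\big(\nabla f(q_i^t)-\nabla f(\bar x^t)\big)+\frac1n\sum_{i:\,q_i^t\ne q^t}\big(\nabla\psi_i(q_i^t)-\nabla\psi_i(q^t)\big).
$$

Smoothness of $f$ and Cauchy–Schwarz give

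$$
[e]\le R+2\hat\zeta\sqrt\phi. \tag{7}
$$

Comparing each $g_i^t$ with $\nabla f(\bar x^t)$ gives $[G]_\circ\le\sqrt\rho\sigma+\hat\zeta+R$. By Lemma A.2,

$$
A\le\tfrac\theta2(V+R). \tag{8}
$$

*Grid.* Rounding moves a point by at most $h\sqrt d$, so $R\le A+\delta/4$. Then (8) gives $A\le\theta V$, and thus $R\le\delta/2$. A uniformly shifted grid separates two points $x,y$ with probability at most $\|x-y\|_1/h\le\sqrt d\|x-y\|/h$. Therefore

$$
\phi\le\frac{\sqrt d\,[X]_\circ}h=\frac{4dA}{\delta}\le\frac{\delta^2}{16V^2},
$$

and (7) gives $[e]\le\delta$.

*Anchor.* Every $q_i^t$ is a column of $X^t$, so $R\le\sqrt nA$. Again (8) gives $A\le\theta V$. Applying (5) to the last coordinate gives $\mathbb E\sum_i(c_i-1/n)^2\le\theta^2$. The expected number of nodes with $c_i=0$ is thus at most $n^2\theta^2$, so $\phi\le n\theta^2$. By (7), $[e]\le3\sqrt n\,\theta V\le\delta$.

*Track.* Local smoothness gives $[e]\le\kappa A$. Let $D^0=G^0$ and $D^t=G^t-G^{t-1}$. Then $[Y]_\circ\le\theta[Y]_\circ+[D]_\circ$, so Lemma A.2 gives $A\le\theta[D]_\circ$.

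By (6), $[v]\le[\bar g]$, so the increments of $\bar x$ have averaged norm at most $\tilde\eta[\bar g]$. Split $D$ into the noise, the exact gradients at $x^0$, and the differences of exact gradients. This gives

$$
[D]_\circ\le2\sqrt\rho\sigma+\zeta/\sqrt S+\kappa\big(2A+L\tilde\eta[\bar g]\big).
$$

By Lemma A.1, $L\tilde\eta[\bar g]\le([u]+\delta)/4\le\delta+\kappa A$. Hence

$$
\kappa A\le3\kappa^2\theta(V+\kappa A)\le\tfrac3{64}(\delta+\kappa A),
$$

and so $\kappa A\le\delta/2$. ∎

**Proof of Theorem 3.1.** Lemmas A.1 and A.3 give $[\nabla f(\bar x)]\le[u]+[e]\le(\sqrt6+1)\delta$. Passing to the local models adds at most $A\le\delta/2$. Both bounds are below $4\delta=\sqrt\epsilon$.

The iteration count follows from $T\le3KS$ and $\log(1/\theta)=O(\log(2+\omega+V^2/\epsilon))$. For Anchor we use $\hat\zeta^2\le n\zeta^2$, and for Track we use $S\epsilon\ge L\Delta$.

For fixed symmetric $W$, let $\lambda=\sqrt{1-\rho}$ and let $\mathcal T_K$ be the Chebyshev polynomial of degree $K$. Define $\mathrm{Mix}(Z)=Z\,\mathcal T_K(W/\lambda)/\mathcal T_K(1/\lambda)$. This takes $K$ gossip steps and preserves means. It contracts $Z-\bar Z$ by the factor

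$$
1/\cosh\big(K\operatorname{artanh}\sqrt\rho\big)\le2e^{-K\sqrt\rho}.
$$

So (5) holds after replacing $\rho$ by $\sqrt\rho$ in (4) and (5). The rest of the proof is unchanged. ∎

## B Lower Bound Proofs

Notation in this appendix is independent of Appendix A. The letter $C$ denotes universal constants, which may change between occurrences. Let $m$ be an integer larger than a universal constant, and put

$$
b=m^{1/4},\qquad D=\lfloor\log_5b\rfloor\ge1,\qquad w=\frac1{12\sqrt b}.
$$

**The network.** For all large $m$ there is a 4-regular graph on $[m]$ whose Laplacian spectral gap is at least a universal positive constant (Friedman, 2008). Fix one, and let $B_j$ be its ball of radius $D$ around $j$. Then $|B_j|\le b$, and balls of radius $2D$ have at most $b^2$ vertices.

**Lemma B.1 (Slow spreading).** *There is a universal $\rho_0\in(0,1]$ with the following property. For integers $\ell\ge0$ and $n\ge m(1+4\ell)$, there are labels $j(i)\in[m]$ and a symmetric doubly stochastic matrix $W_0$ such that:*

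1. *$W_0$ has mixing parameter at least $\rho_0/(1+\ell)^2$;*
2. *each label $j$ is carried by a fraction $\pi_j\le2/m$ of the nodes;*
3. *every node within $D(2\ell+1)$ hops of node $i$ has its label in $B_{j(i)}$.*

*Proof.* Insert $2\ell$ vertices into every edge of the expander, and label each vertex by the nearest original vertex. Each label then has $1+4\ell$ vertices.

For a function $y$ on this graph, let $\mathcal E(y)$ be the sum of its squared differences over edges. By Cauchy–Schwarz, the squared differences between adjacent original vertices sum to at most $(2\ell+1)\mathcal E(y)$. Likewise $\sum_v(y_v-y_{j(v)})^2\le\ell^2\mathcal E(y)$. The spectral gap of the expander now gives

$$
\min_a\sum_v(y_v-a)^2\le C(1+\ell)^2\mathcal E(y).
$$

Replace each vertex by a cluster of $n_0$ or $n_0+1$ nodes, where $n_0=\lfloor n/(m(1+4\ell))\rfloor$, so that there are $n$ nodes in total. Join two nodes if their clusters are equal or adjacent, and let $\mathcal L$ be the Laplacian. For $x\in\mathbb R^n$, let $y$ be its cluster means and $\Sigma$ its total within-cluster sum of squared deviations. Then

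$$
x^\top\mathcal Lx\ge n_0\Sigma+n_0^2\mathcal E(y),\qquad \min_a\|x-a\mathbf 1\|^2\le\Sigma+Cn_0(1+\ell)^2\mathcal E(y).
$$

All degrees are at most $10n_0$. So $W_0=I-\mathcal L/(20n_0)$ is nonnegative and positive semidefinite, and it satisfies claim 1. Claim 2 follows from $n_0+1\le2n_0$.

A walk changes label only at the middle of a subdivided edge. To leave $B_{j(i)}$ it must cross $D+1$ different middle edges, with at least $2\ell$ steps between any two. This takes more than $D(2\ell+1)$ steps. ∎

**The global chain.** Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put

$$
p(t)=\Psi(t)+\Psi(-t),\qquad o(t)=\Psi(t)-\Psi(-t).
$$

Then $o'=|p'|$. Also $(p')^2\le Cp$, because $p\ge0$ and $p''$ is bounded. Define

$$
H(y,u)=2\arctan y+4o(y)+2p(y)\arctan u .
$$

We have $|H|<11$, $\partial_yH\ge2/(1+y^2)$, and $\partial_uH=2p(y)/(1+u^2)$. Considering $|y|\le1$ and $|y|>1$ separately gives

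$$
\partial_yH+\partial_uH\ge1\qquad\text{whenever }|u|\le1. \tag{9}
$$

A *block* is a vector $z=(s,u,a)\in\mathbb R\times\mathbb R\times\mathbb R^m$. Put $H_j(z)=H(s+a_j,u)$ and $\bar H=\sum_j\pi_jH_j$. For $\mathbf z=(z_1,\dots,z_N)$ with $z_k=(s_k,u_k,a_k)$, and with $u_0:=1$, define

$$
G(\mathbf z)=-\sum_{k=1}^N\big[11\,o(u_{k-1})+p(u_{k-1})\bar H(z_k)\big].
$$

**Lemma B.2 (The chain).** *We have $\|\nabla^2G\|\le C$. The quantities $|G|$, $\|\nabla G\|$ and $|\langle\nabla G(\mathbf z),\mathbf z\rangle|$ are at most $C_0N$, for a universal $C_0\ge1$. If $|u_N|<1$, then $\|\nabla G(\mathbf z)\|\ge1/\sqrt2$.*

*Proof.* Each summand has bounded value, gradient and Hessian, and involves only two consecutive blocks. It is a convex combination of functions built from boundedly many sums and products of $p$, $o$ and $\arctan$, applied to linear forms. For each of these three functions $\psi$, both $\psi(t)$ and $t\psi'(t)$ are bounded. This gives all the upper bounds.

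Let $k\ge1$ be the first index with $|u_k|<1$. Then $p(u_{k-1})=1$. If $k<N$, the derivative of the next summand in $u_k$ is $11o'(u_k)+p'(u_k)\bar H(z_{k+1})\ge0$. By (9), $(\partial_{s_k}+\partial_{u_k})G\le-1$. ∎

**Perturbing the chain.** Put $p_k=p(u_k)$ and $S_k=\sum_{l=k}^Np_l$. For a function $g$ of one block, define

$$
\mathcal F[g](\mathbf z)=\sum_{k=1}^Np_{k-1}e^{-S_k}g(z_k).
$$

The next lemma keeps the heterogeneity independent of the chain length $N$.

**Lemma B.3 (Size of a perturbation).** *Suppose $|g|,\|\nabla g\|\le A$ and $\|\nabla^2g\|\le A'$. Then $|\mathcal F[g]|,\|\nabla\mathcal F[g]\|\le CA$ and $\|\nabla^2\mathcal F[g]\|\le C(A+A')$.*

*Proof.* Since $S_{k-1}-S_k=p_{k-1}\le1$,

$$
\sum_kp_{k-1}e^{-S_k/2}\le\sqrt e\int_0^\infty e^{-t/2}\,dt<4. \tag{10}
$$

This bounds the value. Next, $\|\nabla S_k\|^2\le CS_k$ and $\|\nabla^2S_k\|\le C$. So $e^{-S_k}$ and its first two derivatives have norm at most $Ce^{-S_k/2}$.

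The factor $p_{k-1}g(z_k)$ has absolute value at most $Ap_{k-1}$, gradient norm at most $CA\sqrt{p_{k-1}}$, and Hessian norm at most $C(A+A')$. It depends only on blocks $k-1$ and $k$.

Fix a unit direction, and let $t_k$ be the norm of its part in these two blocks. Then $\sum_kt_k^2\le2$. By the product rule, the first and second directional derivatives of $\mathcal F[g]$ are bounded by $CA$ and $C(A+A')$, respectively, times

$$
\sum_ke^{-S_k/2}\big(p_{k-1}+\sqrt{p_{k-1}}\,t_k+t_k^2\big).
$$

This sum is at most $C$, by (10) and the AM–GM inequality. ∎

**Recognizing a neighborhood.** Let $v_j$ be the block vector with $\langle v_j,z\rangle=s+a_j$, and let $V_j=\operatorname{span}\{v_{j'}:j'\in B_j\}$. Define

$$
\chi_j(z)=1-\Psi\big(\operatorname{dist}(z,V_j)^2/w^2\big),\qquad r_j(z)=2\chi_j(z)\,p(s+a_j)\arctan u,\qquad \bar r=\sum_j\pi_jr_j .
$$

**Lemma B.4 (Few nodes hide at any point).** *We have $|r_j|,\|\nabla r_j\|\le C$ and $\|\nabla^2r_j\|\le C/w$. The value, gradient and Hessian of $\bar r$ have norm at most $Cm^{-1/4}$.*

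*Proof.* On the support of $r_j$ we have $|u|\le\operatorname{dist}(z,V_j)\le w$ and $|s+a_j|\ge1/2$. Also $\|\nabla\chi_j\|\le C/w$ and $\|\nabla^2\chi_j\|\le C/w^2$. The product rule gives the first claim.

Suppose that $z$ lies in the supports of both $r_j$ and $r_{j'}$, and that $B_j\cap B_{j'}=\emptyset$. Let $(s',0,a')$ and $(s'',0,a'')$ be the projections of $z$ onto $V_j$ and $V_{j'}$. Then $\|a'-a''\|\le2w$. The vectors $a'$ and $a''$ have disjoint supports, so $\|a'\|\le2w$. Since $s'=\sum_{l\in B_j}a'_l$, we get $|s'|\le2w\sqrt b$. Hence

$$
|s+a_j|\le2w\sqrt b+2w+\sqrt2\,w\le\frac{4+\sqrt2}{12}<\frac12,
$$

which is a contradiction.

So all indices $j$ whose support contains $z$ lie in one ball of radius $2D$, and there are at most $b^2$ of them. Since $\pi_j\le2/m$, the three norms for $\bar r$ are at most $Cb^2/(mw)\le Cm^{-1/4}$. ∎

**The local losses.** Define

$$
G_j=G+\mathcal F[\bar H-H_j+r_j],\qquad\text{so that}\qquad \sum_j\pi_jG_j=G+\mathcal F[\bar r].
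$$

Let $\mathcal V_{k,j}$ be the subspace of all $\mathbf z$ with $z_k\in V_j$ and $z_l=0$ for $l>k$.

**Lemma B.5 (What a node sees).** *On the open set $\{\operatorname{dist}(\mathbf z,\mathcal V_{k,j})<w/2\}$, the function $G_j$ equals a globally defined smooth function $G_{j,k}$ that depends only on $z_1,\dots,z_{k-1}$ and $\langle v_j,z_k\rangle$.*

*Proof.* On this set $p(u_l)=o(u_l)=0$ for all $l\ge k$, and $\chi_j(z_k)=1$. So all summands with index above $k$ vanish, and those with index below $k$ depend only on $z_1,\dots,z_{k-1}$. Since $S_k=0$, the summands with index $k$ add up to

$$
-11o(u_{k-1})-p_{k-1}(H_j-r_j)(z_k)=-11o(u_{k-1})-p_{k-1}H(\langle v_j,z_k\rangle,0).
$$

These expressions define $G_{j,k}$. ∎

**Embedding.** We embed the chain as in Carmon et al. Let $d_0=N(m+2)$ and $R=16C_0N$, and put $\varphi(x)=x/\sqrt{1+\|x\|^2/R^2}$. For $U\in\mathbb R^{d\times d_0}$ with orthonormal columns, define

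$$
F_j(x)=G_j\big(U^\top\varphi(x)\big)+\frac{\|x\|^2}{16R},\qquad F=\sum_j\pi_jF_j .
$$

Define $F_{j,k}$ in the same way from $G_{j,k}$.

**Lemma B.6 (Properties of the instance).** *There is a universal $C_1\ge1$ such that*

$$
\|\nabla^2F\|\le C_1,\qquad\|\nabla^2F_j\|\le C_1m,\qquad\|\nabla F_j-\nabla F\|\le C_1,\qquad F(0)-\inf F\le C_1N.
$$

*If $\mathbf z=U^\top\varphi(x)$ has $|u_N|<1$, then $\|\nabla F(x)\|\ge1/32$.*

*Proof.* Put $\nu=1+\|x\|^2/R^2$. The Jacobian $J$ of $\varphi$ is symmetric. It has eigenvalue $\nu^{-3/2}$ along $x$ and $\nu^{-1/2}$ orthogonally to $x$. The second derivative of $\varphi$ has norm at most $C/R$. The four bounds now follow from the chain rule and Lemmas B.2–B.4.

For the last claim, first omit the term $\mathcal F[\bar r]$. The gradient is then $JU\nabla G(\mathbf z)+x/(8R)$.

- If $\|x\|\le R$, its norm is at least $2^{-3/2}2^{-1/2}-1/8=1/8$.
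- If $\|x\|>R$, we use $Jx=\varphi(x)/\nu$. The component of the gradient along $x/\|x\|$ is at least $1/8-|\langle\nabla G(\mathbf z),\mathbf z\rangle|/R\ge1/16$.

The omitted term changes the gradient by at most $Cm^{-1/4}$, which is at most $1/32$ for large $m$. ∎

**Proof of Theorem 4.1.**

*Choice of network.* For (a), take $\ell=0$ and $q=\rho/\rho_0$. For (b), take $\ell=\lfloor\sqrt{\rho_0/\rho}\rfloor-1$ and $q=1$. In both cases let

$$
m=\big\lfloor\min\{n/(1+4\ell),\ d^{1/4},\ \kappa\}\big\rfloor .
$$

The hypotheses make $m$ as large as required. Each iteration is independently *active* with probability $q$. Active iterations use $W_0$ from Lemma B.1, and the others use $I$. The mixing condition then holds with parameter $\rho$.

*Choice of losses.* Let $\gamma=64\sqrt\epsilon$, $N=\lfloor L\Delta/(C_1\gamma)^2\rfloor\ge2$ and $x^0=0$. Set

$$
f_i(x)=\frac{C_1\gamma^2}{L}F_{j(i)}\Big(\frac{Lx}{C_1\gamma}\Big).
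$$

By Lemma B.6, $f$ is $L$-smooth with initial gap at most $\Delta$. Each $f_i$ is $mL$-smooth, and $\|\nabla f_i-\nabla f\|\le64C_1\sqrt\epsilon$. From now on we work with the unscaled functions $F_j$, and draw $U$ uniformly at random.

It suffices to treat

$$
T\le\frac{(N-1)D(2\ell+1)}{4q},
$$

since the right side has the order claimed in (a) and in (b).

*Epochs.* Divide time into consecutive epochs, each ending with its $D(2\ell+1)$-th active iteration. By Markov's inequality, with probability at least $3/4$ the run stays within the first $N-1$ epochs. Fix such a sequence of matrices, and fix the algorithm's random seed.

*A simulated run.* Suppose that, in epoch $k$, nodes with label $j$ receive answers from $F_{j,k}$ instead of $F_j$. The function $F_{j,k}$ is determined by the columns of $U$ in blocks below $k$, together with the image under $U$ of $v_j$ in block $k$.

By Lemma B.1, a node with label $j$ can be influenced during epoch $k$ only by answers from earlier epochs and by answers given in epoch $k$ to labels in $B_j$. So each of its queries $x$ in epoch $k$ is a function of the restriction of $U$ to $\mathcal V_{k,j}$.

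Condition on this restriction. For a fixed unit vector $\mathbf e\perp\mathcal V_{k,j}$, the vector $U\mathbf e$ is uniform on the unit sphere of a subspace of dimension at least $d-d_0\ge d/2$. Since $\|\varphi(x)\|\le R$, the standard spherical cap bound gives

$$
\Pr\Big(|\langle U\mathbf e,\varphi(x)\rangle|\ge\frac{w}{2\sqrt{d_0}}\Big)\le2\exp\Big(-\frac{dw^2}{16d_0R^2}\Big). \tag{11}
$$

The simulated output depends only on the blocks of $U$ below $N$. So (11) also applies to its coordinate $u_N$.

Take a union bound over the output and, for each of the at most $nT$ queries, over an orthonormal basis of the corresponding space $\mathcal V_{k,j}^\perp$. There are at most $d_0(nT+1)$ events. Since $T\le CN\log(m)/\rho$ and $m\le n$, their total probability is at most $1/4$ once

$$
d\ge Cm^2N^4\log(n/\rho).
$$

This follows from the hypothesis on $d$, because $m^2\le\sqrt d$ and $N\le L\Delta/\epsilon$. It also gives the inequality $d\ge2d_0$ used above.

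*The real run.* Suppose that none of these events occurs. Then every simulated query in epoch $k$ at label $j$ satisfies $\operatorname{dist}(U^\top\varphi(x),\mathcal V_{k,j})<w/2$. By Lemma B.5, the real and simulated answers to it coincide. By induction over iterations, the two runs are identical.

The output therefore has $|u_N|<1$, and Lemma B.6 gives $\|\nabla f(\hat x)\|\ge\gamma/32=2\sqrt\epsilon$. This happens with probability at least $1/2$ over $U$, the matrices and the seed. Hence some fixed $U$ has $\mathbb E\|\nabla f(\hat x)\|^2\ge2\epsilon$. ∎

**Proof of Corollary 4.2.** For (i), put $y=\rho\sigma^2/(n\epsilon)$. In Anchor mode, the argument of the logarithm in (3) is at most $4n^{11}(1+y)$. The logarithm is therefore $O(\log n+y)$. Since $\frac{L\Delta}{\rho\epsilon}\,y=\frac{L\Delta\sigma^2}{n\epsilon^2}$, the upper bound follows.

Theorem 4.1(a) with $\kappa=\infty$ and large $d$ gives the second term of the lower bound. For the first term we use Arjevani et al. (2023). They show that, for $\epsilon\le cL\Delta$ and in sufficiently high dimension, every randomized algorithm needs $\Omega(L\Delta\sigma^2/\epsilon^2)$ stochastic gradients of variance $\sigma^2$ to reach $\mathbb E\|\nabla f\|\le\sqrt\epsilon$ on some $L$-smooth $f$ with gap $\Delta$. Take all $f_i=f$, and note that $T$ iterations use at most $nT$ stochastic gradients.

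For (ii), the best mode has $\Gamma\le2\min\{n,d,\kappa\}^{10}$. Theorems 3.1 and 4.1(a) then match. ∎
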